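# SEPARATING PARTITION INEQUALITIES BY LISTING LIGHT CUTS

Claude

*Autonomous unpublished manuscript*

Let $G$ be a graph on $n$ nodes with nonnegative edge weights $x$, and let $\delta(P)$ be the set of edges joining different members of a partition $P$ of the nodes. Baïou, Barahona and Mahjoub showed that the inequalities $x(\delta(P))\ge a|P|+b$, for $|P|\ge 2$, can be separated with $O(n^3)$ minimum $s$–$t$ cut computations. We give a short, self-contained proof that avoids Queyranne's algorithm for symmetric submodular functions. Either the greedy algorithm or a minimum cut solves the problem, or there are only $O(n^2)$ cuts of weight at most $2a$ and one of them bounds a member of an optimal partition. A separate argument, using a Gomory–Hu tree, lowers the number of minimum cut computations to $n^2-1$.

*Key words.* Partition inequalities, separation problem, minimum cuts, contraction.

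**1. Introduction.** Consider a graph $G=(V,E)$ with $n\ge2$ nodes, no loops, and weights $x\ge 0$ on its edges. A partition $P$ of $V$ into nonempty sets is *nontrivial* if $|P|\ge2$. We write $\delta(P)$ for the edges between different members of $P$, and $\delta(S)$ for the edges with exactly one end in $S$. For a vector $w$, the sum of its entries over a set $T$ is $w(T)$.

The *partition inequalities* with parameters $a$ and $b$ are

$$x(\delta(P))\ge a|P|+b\qquad\text{for every nontrivial partition }P. \tag{1.1}$$

To *separate* them is to find one that $x$ violates, or to report that there is none. Their role in network design is surveyed by Kerivin and Mahjoub (2005).

For $a\le0$, a minimum cut of $G$ minimizes both $x(\delta(P))$ and $-a|P|$ over nontrivial partitions, so $n-1$ minimum $s$–$t$ cuts settle the question. For $a>0$ we divide by $a$ and take $a=1$. The task is then to

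$$\text{minimize } x(\delta(P))-|P|\quad\text{over nontrivial partitions } P. \tag{1.2}$$

When $b\le-1$, the trivial partition $\{V\}$ satisfies the inequality in (1.1), so it does no harm to minimize over all partitions. Cunningham (1985) did this with $|E|$ minimum cuts, and Barahona (1992) with $n$. When $b>-1$, the trivial partition has to be excluded. Baïou, Barahona and Mahjoub (2000) overcame this difficulty, and their result reads as follows.

THEOREM 1.1. *For $x\ge0$, problem* (1.2) *can be solved with $O(n^3)$ minimum $s$–$t$ cut computations. Hence, for all $a$ and $b$, a most violated inequality* (1.1), *if one exists, can be found within this bound. If $a\le 0$ or $b\le -a$, then $n$ computations suffice.*

Their proof shows that the value of the best partition of a set is a submodular function of that set. It then symmetrizes this function and minimizes it with the algorithm of Queyranne (1998). A reoptimization lemma brings the count down from $O(n^4)$ to $O(n^3)$. More general machinery also gives polynomial algorithms. For $a=1$ and $b\le0$, testing (1.1) is a feasibility problem for a crossing submodular system, as treated by Frank and Tardos (1988). Bérczi et al. (2025) optimize, for any submodular function, over the partitions that separate two given elements.

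The proof below uses none of these tools. It rests on one observation: *the trivial partition is an obstacle only when it is optimal among all partitions, and in that case $G$ has few cuts of weight at most $2$.* One can then guess a member of the best nontrivial partition and complete it greedily.

The ingredients are known, and we prove each of them in full. The greedy algorithm is that of Edmonds (1970), as used by Barahona (1992) and Baïou et al. (2000). The count of cuts adapts the contraction argument of Karger and Stein (1996). A bound of the same order follows from the tree packing argument of Karger (2000); see Cong and Xu (2026) for recent counts of small cuts. The cuts are listed by the branching method of Vazirani and Yannakakis (1992). Guessing one member among small cuts is familiar from the $k$-cut problem; see Nagamochi and Ibaraki (2000) and Gupta et al. (2019). As far as we know, the application of these ideas to (1.2) is new, as is Theorem 5.2.

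In §2 we treat the case $b\le-1$. In §3 we count and list the small cuts, and §4 completes the proof of Theorem 1.1. Section 5, which that proof does not need, improves the bound to $n^2-1$.

**2. The case $b\le-1$.** For $S\subseteq V$ put $f(S)=x(\delta(S))-2$, and for a family $P$ of sets put $f(P)=\sum_{S\in P}f(S)$. If $P$ partitions $V$, then

$$f(P)=2\bigl(x(\delta(P))-|P|\bigr),$$

so we may take $f(P)$ as the objective. Checking one edge at a time gives the usual inequality

$$f(S\cap T)+f(S\cup T)\le f(S)+f(T). \tag{2.1}$$

All our minimum cut computations in §§2–4 have the following form. Given disjoint sets $A,B\subseteq V$ and $w\in\mathbb R^V$,

$$\text{minimize } x(\delta(S))-w(S)\quad\text{subject to } A\subseteq S\subseteq V\setminus B. \tag{2.2}$$

To solve (2.2), add nodes $s$ and $t$. Join $v$ to $s$ with capacity $w(v)$ if $w(v)>0$, and to $t$ with capacity $-w(v)$ if $w(v)<0$. The cut defined by $S\cup\{s\}$ has capacity $x(\delta(S))-w(S)$ plus a constant. Merge $A$ into $s$ and $B$ into $t$, and find a minimum $s$–$t$ cut.

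The next algorithm partitions a nonempty set $U=\{v_1,\dots,v_k\}\subseteq V$. The function $f$ always refers to the whole graph $G$.

**Algorithm 1.**

*Step 1.* For $i=1,\dots,k$, set
$$y(v_i)=\min\bigl\{f(S)-y(S\setminus\{v_i\}) : v_i\in S\subseteq\{v_1,\dots,v_i\}\bigr\},$$
and let $T_i$ be a set attaining the minimum.

*Step 2.* Starting from $T_1,\dots,T_k$, replace two intersecting sets by their union for as long as possible. Return the resulting partition $P$ of $U$.

LEMMA 2.3. *Algorithm 1 minimizes $f(P)$ over all partitions of $U$, and uses $|U|$ minimum cut computations.*

PROOF. Each minimization in Step 1 is of type (2.2). Every nonempty $S\subseteq U$ is considered when its last node is processed, so $y(S)\le f(S)$. Call $S$ *tight* if equality holds. Each $T_i$ is tight. If $S$ and $T$ are tight and intersect, then by (2.1)

$$y(S\cup T)=f(S)+f(T)-y(S\cap T)\ge f(S)+f(T)-f(S\cap T)\ge f(S\cup T),$$

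so $S\cup T$ is tight. Thus all members of $P$ are tight, and $f(P)=y(U)\le f(Q)$ for every partition $Q$ of $U$. □

The numbers stay small, since $y(\{v_1,\dots,v_i\})$ is the optimal value for the first $i$ nodes. Taking $U=V$ settles the case $b\le-1$ with $n$ minimum cuts.

**3. Finding light cuts.** A set $S\subseteq V$ is *light* if $x(\delta(S))\le2$, that is, if $f(S)\le0$. A *light cut* is an unordered pair $\{S,V\setminus S\}$ of nonempty light sets. We shall need to count light cuts when

$$x(\delta(P))\ge|P|-1\qquad\text{for every partition $P$ of }V. \tag{3.1}$$

LEMMA 3.2. *If $n\ge3$ and* (3.1) *holds, then $G$ has at most $3\binom{n-1}{2}$ light cuts.*

PROOF. We use induction on $n$. A graph with three nodes has only three cuts. Let $n\ge4$, and let $N(G)$ denote the number of light cuts.

Contracting an edge $e$ and deleting the loops gives a graph $G/e$ that still satisfies (3.1). Its light cuts are the light cuts of $G$ that $e$ does not cross. For each light cut, the edges that do not cross it weigh at least $x(E)-2$. Summing over the light cuts gives

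$$N(G)\,\bigl(x(E)-2\bigr)\le\sum_{e\in E}x(e)\,N(G/e)\le x(E)\cdot3\binom{n-2}{2}.$$

The partition into single nodes shows that $x(E)\ge n-1$. Therefore

$$N(G)\le\frac{n-1}{n-3}\cdot3\binom{n-2}{2}=3\binom{n-1}{2}.\qquad\square$$

Let $\mathcal L$ be the family of all light sets, including $\emptyset$ and $V$. Under (3.1) we have $|\mathcal L|\le3n^2$; for $n=2$ this is trivial.

LEMMA 3.3. *The family $\mathcal L$ can be listed with at most $2n|\mathcal L|$ minimum cut computations.*

PROOF. Number the nodes $v_1,\dots,v_n$, and put $V_i=\{v_1,\dots,v_i\}$ and $\mathcal L_i=\{S\cap V_i : S\in\mathcal L\}$. Then $\mathcal L_0=\{\emptyset\}$, $\mathcal L_n=\mathcal L$, and $|\mathcal L_i|\le|\mathcal L|$.

A set $A\subseteq V_i$ lies in $\mathcal L_i$ exactly when (2.2), with $B=V_i\setminus A$ and $w=0$, has value at most $2$. Every member of $\mathcal L_i$ is a member of $\mathcal L_{i-1}$, with or without $v_i$ added. So $2|\mathcal L_{i-1}|$ such tests produce $\mathcal L_i$ from $\mathcal L_{i-1}$. □

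**4. The case $b>-1$.** From here on, a partition is called *optimal* if it solves (1.2). The following algorithm finds one.

**Algorithm 2.**

*Step 1.* Run Algorithm 1 with $U=V$. If the result is nontrivial, return it.

*Step 2.* List the light sets. If there is no light cut, return a minimum cut of $G$.

*Step 3.* For each light set $S\ne\emptyset,V$, run Algorithm 1 with $U=V\setminus S$ and add $S$ to the result. Return the best of these partitions.

PROOF OF THEOREM 1.1. A partition returned in Step 1 is best among all partitions, so it is optimal. If Step 1 does not return, then $\{V\}$ is best among all partitions. This means that $x(\delta(P))-|P|\ge-1$ for every $P$, which is (3.1). Hence $|\mathcal L|\le3n^2$.

Suppose there is no light cut, and let $\{Z,V\setminus Z\}$ be a minimum cut. Every nonempty proper subset $S$ of $V$ has $f(S)\ge f(Z)>0$. So a nontrivial partition $P$ has $f(P)\ge2f(Z)=f(\{Z,V\setminus Z\})$, and Step 2 returns an optimal partition.

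Suppose there is a light cut. It is a nontrivial partition with value $f$ at most $0$. An optimal partition $P$ therefore has $f(P)\le0$, so some member $S$ of $P$ is light. By Lemma 2.3, the partition that Step 3 builds from this $S$ is at least as good as $P$.

Step 1 takes $n$ minimum cut computations, Step 2 at most $6n^3+n$, and Step 3 at most $3n^3$. The cases $a\le0$ and $b\le-a$ were handled in §§1 and 2. □

**5. A faster algorithm.** With a little more work, the light sets in Step 3 can be replaced by $2(n-1)$ candidates. We use the following theorem of Gomory and Hu (1961). With $n-1$ minimum $s$–$t$ cut computations one can find a tree $H$ on $V$ such that, for each edge $uv$ of $H$, the component of $H-uv$ containing $u$ minimizes $x(\delta(S))$ over all sets $S$ with $u\in S$ and $v\notin S$. Saran and Vazirani (1995) used this tree to approximate the minimum $k$-cut; here it gives an exact solution of (1.2).

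Call the node sets of these components *shores*. If $v\in S$ and $z\notin S$, some edge on the $v$–$z$ path in $H$ has exactly one end in $S$. This edge gives a shore $Z_v$ with

$$v\in Z_v,\qquad z\notin Z_v,\qquad f(Z_v)\le f(S). \tag{5.1}$$

In particular, some shore defines a minimum cut.

THEOREM 5.2. *For $x\ge0$, some optimal partition has a shore as a member. Consequently* (1.2) *can be solved with $n^2-1$ minimum cut computations.*

PROOF. If there is no light cut, a minimum cut is optimal by §4, and the first claim follows. So assume that some shore is light. Let $P$ be an optimal partition with as many members as possible, and assume that no member is a shore.

A light shore and its complement cannot both lie inside members of $P$, since they would then be the two members of $P$. We may therefore choose an inclusionwise minimal light shore $Z$ that lies in no member of $P$. Let $zz'$ be its tree edge, with $z\in Z$.

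Say that $Z$ *splits* a member if that member meets both $Z$ and $V\setminus Z$. At most one member is split. Otherwise, dividing all split members along $Z$ would add at least $2$ to $|P|$ and at most $2$ to $x(\delta(P))$, contrary to the choice of $P$. Since $Z$ meets at least two members, it contains at least one. Let $S_1,\dots,S_q$ be the members contained in $Z$.

We claim that every light $S_i$ contains $z$. Suppose one does not, and take the shores $Z_v$ of (5.1) for $S=S_i$ and $v\in S_i$. They are light and lie in $Z\setminus\{z\}$. By the minimality of $Z$, each lies in a member of $P$, which must be $S_i$. Two shores that avoid $z$ are nested or disjoint, so the maximal sets $Z_v$ partition $S_i$. There are at least two of them because $S_i$ is not a shore, and each has $f(Z_v)\le f(S_i)\le0$. Substituting them for $S_i$ contradicts the choice of $P$.

So at most one $S_i$ is light. If there is one, it separates $z$ from $z'$, and hence $f(S_i)\ge f(Z)$. All other $S_i$ have $f(S_i)>0\ge f(Z)$. In either case

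$$\sigma:=f(S_1)+\dots+f(S_q)\ge f(Z).$$

If no member is split, replacing $S_1,\dots,S_q$ by $Z$ gives an optimal partition. Otherwise let $T$ be the split member. Merging $S_1,\dots,S_q$ into the single set $Z\setminus T$ keeps $P$ nontrivial, so optimality gives $f(Z\setminus T)\ge\sigma\ge f(Z)$. Since $f$ is unchanged by complementation, (2.1) applied to $Z$ and $V\setminus T$ reads

$$f(Z\setminus T)+f(T\setminus Z)\le f(Z)+f(T).$$

Hence $f(T\setminus Z)\le f(T)$. Replacing $S_1,\dots,S_q,T$ by $Z$ and $T\setminus Z$ now gives an optimal partition with $Z$ as a member.

To solve (1.2), build $H$ and carry out Step 3 of Algorithm 2 with the shores in place of the light sets. The two shores of a tree edge take $n$ minimum cuts together, so the total is $(n-1)+n(n-1)=n^2-1$. □
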